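# Conditional expectations in place of model-X: what can and cannot be tested

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X tests of conditional independence need the law of the features. Semi-knockoffs ask only for conditional expectations, and they miss any feature whose conditional mean is unchanged by the response. We study how much more a finite-sample valid test can do when it knows, exactly, the conditional expectation of each of the $p$ features given the others.

For continuous features with a joint density, the blind spot cannot be removed: no valid test has power above its level there, at any sample size. For features with three levels, it usually can. For almost every law ($p\ge3$) and almost every Markov chain ($p\ge5$), the conditional expectations determine the law up to one parameter. Model-X likelihood-ratio tests can then be reproduced with a loss of about $\log n$ in log-evidence. With four or more equally spaced levels this fails: on an open set of laws, a dependence that model-X detects from a bounded sample needs a sample exponential in $p$. Finally, for almost every law with $k$ levels per feature, the laws sharing its conditional expectations form a set of dimension exactly $\max\{(k-2)^p,\ k^p-1-pk^{p-1}\}$.

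## 1 Introduction

Conditional independence testing (CIT) asks whether a feature $X^j$ says anything about a response $y$ once the other features $X^{-j}$ are known. With continuous features and no side information, no valid test has nontrivial power (Shah & Peters, 2020). When the law of $X$ is known, conditional resampling gives exact tests (Candès et al., 2018).

Reyero Lobo, Thirion and Neuvial (2026) work between these extremes. Their oracle Semi-knockoffs use only the regression functions

$$\nu_j(X^{-j})=\mathbb E[X^j\mid X^{-j}],\qquad \rho_j(X^{-j},y)=\mathbb E[X^j\mid X^{-j},y].$$

The method compares a synthetic feature built from $\nu_j$ with one built from $\rho_j$. The two have the same law whenever $\rho_j=\nu_j$, which can happen for a strongly relevant feature. We then call feature $j$ *blind*.

There is a reason to hope for more. Feature selection with Semi-knockoffs requires all of $\nu_1,\dots,\nu_p$, but uses each one separately. These functions constrain the same joint law, so the other features' conditional means might reveal the higher conditional moments of $X^j$. We show that whether they do depends on how many values the features take.

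Our contributions are the following. All of them assume that the conditional expectations are known exactly.

- For continuous features with a joint density, no valid test detects a blind feature. This holds even if the test knows every $\nu_l$ and the law of every $X^{-l}$. For bounded features, blindness is the only obstruction (Theorem 3.2).
- For features with $k$ levels, we compute the generic dimension of the set of compatible laws. For almost every law, the conditional expectations determine the law of every $X^{-l}$ exactly when $p$ passes a threshold asymptotic to $0.797k$ (Theorem 4.2). For almost every Markov chain of length at least five, they do so exactly when $k\le3$ (Theorem 4.3).
- For $k=3$ and almost every law, we give a valid test that matches model-X likelihood-ratio tests up to a logarithmic term (Theorem 4.4). It can need exponentially fewer observations than any test that relies on $(\nu_j,\rho_j)$ alone (Section 5).
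- For $k\ge4$ equally spaced levels, we prove an exponential gap from model-X on an open set of laws (Theorem 4.6).

**Notation.** We observe $n$ i.i.d. copies of $(X,y)\sim P$, with $X\in\mathbb R^p$ integrable and $p\ge2$. The law of $X$ is $P_X$. The laws of $X^{-1},\dots,X^{-p}$ are its *leave-one-out marginals*. A test is a measurable function of the sample with values in $[0,1]$. Proofs are in Appendix B.

## 2 Related work

### 2.1 Model-X tests

Candès et al. (2018) introduced the conditional randomization test. Sesia et al. (2019) developed model-X methods for Markov and hidden Markov models of genotypes. Against a fixed alternative, likelihood statistics are optimal (Katsevich & Ramdas, 2022; Grünwald et al., 2024).

Katsevich and Ramdas also obtain asymptotic validity from two conditional moments of the tested feature. Like Semi-knockoffs, their test does not use the conditional moments of the other features. The failure of inverse regression under symmetric dependence is classical (Cook & Weisberg, 1991). Our question is whether every method with the same inputs must share it.

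### 2.2 Hardness of CIT

Shah and Peters (2020) hide one variable in the fine digits of the conditioning variable. Neykov et al. (2021) extend this to discrete tested variables. Kim et al. (2022) treat discrete conditioning variables through their collision probability, and Sutherland (2026) studies pointwise testability.

Our lower bounds borrow the hiding and collision ideas. In those works the feature law may be changed freely. Here it must keep $p$ prescribed regression functions exactly, and Theorem 4.4 shows that this constraint can make hiding impossible.

### 2.3 Conditional specification

Positive full conditional laws determine a joint law (Brook, 1964). Arnold et al. (1999) survey characterizations that combine conditional laws with regression functions. We know of no earlier dimension formula for regression functions alone.

Our main tool is a theorem of Lovász (1977), which Lovász and Yemini (1982) applied to the rigidity of planar frameworks. For three levels, our problem becomes a lifting problem of the kind studied by Whiteley (1989). The dimension recursion for Markov chains follows Movassagh et al. (2010).

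## 3 Continuous features

### 3.1 Mean-valid tests

Let $\mathcal F(P_X)$ be the set of integrable laws $Q_X\ll P_X$ such that $\mathbb E_Q[X^l\mid X^{-l}]=\nu_l(X^{-l})$ for every $l$. The conditional expectations cannot rule out any of these laws.

**Definition 3.1 (Mean-valid test).** A test $\phi$ for feature $j$ is *mean-valid* at level $\alpha$ if $\mathbb E_{Q^n}\phi\le\alpha$ for every law $Q$ such that $Q_X\in\mathcal F(P_X)$ and $X^j\perp\!\!\!\perp y\mid X^{-j}$.

The test may depend on all the $\nu_l$, on any pre-trained model, and even on the alternative $P$ at which we measure its power. When $j$ is blind, $\rho_j$ is the same function under $P$ and under all these nulls. Our lower bounds for blind features therefore also cover tests that receive $\rho_j$.

### 3.2 The testable alternatives

**Theorem 3.2 (Blind features are untestable).** Suppose that $(X,y)$ has a density with respect to the product of Lebesgue measure on $\mathbb R^p$ and a $\sigma$-finite measure on $\mathbb R$.

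1. If feature $j$ is blind, then for every $n$, every mean-valid level-$\alpha$ test has power at most $\alpha$ against $P$. This remains true if validity is required only under nulls that also share all the leave-one-out marginals of $P_X$.
2. If $X^j$ is bounded and $j$ is not blind, there are mean-valid level-$\alpha$ tests, depending on $P$, whose power tends to one.

The proof makes the response readable from a checksum of fine digits of all the other features. The checksum is symmetric along every coordinate direction, so no conditional mean moves. The argument does not use heavy tails or any smoothness of the density.

## 4 Features with finitely many levels

Now let $X$ take values in $\mathcal X=\prod_l\mathcal X_l$, where each $\mathcal X_l\subset\mathbb R$ has $k\ge2$ points, and let $P_X$ be positive. Genotypes coded $0,1,2$ are the main example. Reyero Lobo et al. suggest using class probabilities for categorical features, which amounts to model-X. We ask what is lost if only the means are supplied.

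### 4.1 What the conditional expectations determine

A *line* in direction $l$ is a set of $k$ points of $\mathcal X$ that differ only in coordinate $l$. The set $\mathcal F(P_X)$ consists of the probability vectors $Q$ that satisfy, for every direction $l$ and every line $\ell$ in that direction,

$$\sum_{x\in\ell}x^lQ(x)\ \sum_{x\in\ell}P_X(x)=\sum_{x\in\ell}Q(x)\ \sum_{x\in\ell}x^lP_X(x).\tag{1}$$

Since $P_X$ is a positive solution, $\dim\mathcal F(P_X)$ is the dimension of the solution space of (1), minus one.

Some perturbations are always invisible. Let $\mathcal K_l\subset\mathbb R^{\mathcal X_l}$ be the orthogonal complement of the affine functions, and put $\mathcal K=\bigotimes_l\mathcal K_l$. This space has dimension $(k-2)^p$. Its elements are exactly the functions with zero sum and zero first moment on every line.

**Definition 4.1 (Rigidity).** The law $P_X$ is *rigid* if every law in $\mathcal F(P_X)$ has the same leave-one-out marginals as $P_X$.

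By (1), rigidity is equivalent to $\mathcal F(P_X)\subset P_X+\mathcal K$, and hence to $\dim\mathcal F(P_X)=(k-2)^p$.

**Theorem 4.2 (Generic dimension).** For all $k,p\ge2$, every choice of levels, and Lebesgue-almost every $P_X$,

$$\dim\mathcal F(P_X)=\max\bigl\{(k-2)^p,\ k^p-1-pk^{p-1}\bigr\}.$$

In particular, almost every law is rigid if and only if $pk^{p-1}\ge k^p-(k-2)^p-1$.

For $k=3,4,5,10$, the smallest such $p$ is $3,4,5,9$. As $k\to\infty$ with $p/k\to c>0$, the transition occurs at the positive root $c^*\approx0.797$ of $c=1-e^{-2c}$.

Structured models have measure zero, so they need their own statement. A Markov chain is a law $P_X(x)\propto\prod_{l<p}A_l(x^l,x^{l+1})$ with positive matrices $A_l$. "Almost every" refers to the entries of these matrices, which may vary with $l$. The competing laws in $\mathcal F(P_X)$ are not assumed to be Markov.

**Theorem 4.3 (Markov chains).** If $k\le3$ and $p\ge5$, almost every Markov chain is rigid. If $k\ge4$, no Markov chain is rigid.

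### 4.2 Three levels

Let $k=3$ and let $P_X$ be rigid. Then $\mathcal F(P_X)$ is a segment $\{Q_t:0\le t\le1\}$, parametrized affinely, and the $\nu_l$ determine it. Put

$$L_t=\prod_{i=1}^nQ_t(x_i^j\mid x_i^{-j}),\qquad L_P=\prod_{i=1}^nP_X(x_i^j\mid x_i^{-j}).$$

Let $g$ be any probability mass function for the column $(x_i^j)_{i\le n}$. It may depend on the other columns, on the responses and on a fixed pre-trained model. Evaluate it at the observed column and set

$$e_{\rm MX}=\frac{g}{L_P},\qquad e_\nu=\frac{g}{\max_tL_t}.$$

The first is the model-X likelihood ratio. The second replaces the unknown denominator by its maximum, as in universal inference (Wasserman et al., 2020).

To measure the signal, let $P^0$ be the law obtained from $P$ by resampling $X^j$ given $X^{-j}$, and put $H_j^2=1-\int\sqrt{dP\,dP^0}$.

**Theorem 4.4 (Recovering model-X power).** Let $k=3$, let $P_X$ be rigid, and let $\delta\in(0,1)$.

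1. The test that rejects when $e_\nu\ge1/\alpha$ is mean-valid at level $\alpha$.
2. Whatever the law of $y$ given $X$, we have $e_\nu\ge\delta\,e_{\rm MX}/(n+1)$ with probability at least $1-\delta$.
3. If $g$ is the true conditional law of the column, the type-II error is at most $\delta+\sqrt{(n+1)/(\alpha\delta)}\,e^{-nH_j^2}$.

Every model-X test has power at most $\alpha+\sqrt{2nH_j^2}$, because $P^0$ is a null law. The sample size in part 3 is therefore optimal up to a logarithmic factor, which does not involve $p$.

This guarantee requires pooling the conditional expectations.

**Proposition 4.5 (One conditional expectation).** Let $j$ be blind. Suppose that a test has level $\alpha$ under every null law on $\mathcal X\times\mathbb R$ with the given $\nu_j$. Then its power against $P$ is at most

$$\alpha+\binom n2\max_zP(X^{-j}=z).$$

### 4.3 Four levels or more

With four levels, $\mathcal K$ has exponential dimension, which is enough room to hide a response.

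**Theorem 4.6 (Exponential gap).** Let $k\ge4$, $p\ge12$, $\mathcal X=\{0,\dots,k-1\}^p$ and $y=\mathbf 1\{X^1=1\}$. There is a nonempty open set of feature laws for which $H_1^2\ge1/8$, while every mean-valid level-$\alpha$ test for feature 1 has power at most

$$\alpha+2n^2(7/8)^{(p-1)/2}.$$

On this set, the model-X likelihood-ratio test has type-II error at most $\alpha^{-1/2}e^{-n/8}$. Hence the almost-everywhere guarantee for three levels does not extend to four.

## 5 Examples

**A quadratic effect.** Let $X$ be uniform on $[-1,1]^p$ and $y=(X^1)^2+\varepsilon$, with independent Gaussian noise of any positive variance. Feature 1 is the only relevant feature, and it is blind by symmetry. By Theorem 3.2, no mean-valid test detects it at any sample size. This includes tests whose pre-trained model happens to be the true regression function.

**A heterozygote effect.** Let $P_X$ be a rigid law on $\{0,1,2\}^p$ whose full conditional probabilities are all at least $1/4$. For $p\ge5$, almost every Markov chain near the uniform law qualifies. Let $y$ be a fair sign independent of $X^{-j}$, and set

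$$P(X^j=\cdot\mid X^{-j},y)=P_X(X^j=\cdot\mid X^{-j})+\tfrac y8\,(1,-2,1).$$

Feature $j$ is blind, so the two Semi-knockoff samples have the same law. Each conditional probability of $P_X$ is at most $1/2$. Proposition 4.5 thus bounds the power of every valid test based on $(\nu_j,\rho_j)$ by $\alpha+n^22^{-p}$.

On the other hand, $\mathrm{TV}(P,P^0)=1/4$, so $H_j^2\ge1/32$. The test of Theorem 4.4 reaches any prescribed power below one with a sample size independent of $p$.

## 6 Discussion

For continuous features, the blind spot of Semi-knockoffs follows from their assumption, and no choice of model, loss or statistic removes it. For generic three-level features, the same assumption is nearly model-X, and the blind spot comes from treating the features one at a time.

The results have limits. The lower bounds concern tests of one feature, and we do not derive bounds under FDR control. They do not give the test the functions $\rho_l$ for $l\neq j$. The positive results exclude some laws, including independent features. They also use exact conditional expectations and a linear system with $3^p$ unknowns. We do not prove that the reconstruction is efficient or stable under estimation error.

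## A Mathematical tools

**Theorem A.1 (Lovász, 1977).** Let $(U_\ell)_{\ell\in\mathcal L}$ be finitely many nonzero subspaces of $\mathbb R^N$. For $S\subset\mathcal L$, write $U_S=\sum_{\ell\in S}U_\ell$ and $r(S)=\dim U_S$. For Lebesgue-almost every $w\in\mathbb R^N$,

$$\dim\sum_{\ell\in\mathcal L}(U_\ell\cap w^\perp)=\min\sum_i\bigl(r(S_i)-1\bigr),$$

where the minimum is over partitions of $\mathcal L$ into nonempty sets $S_i$.

## B Proofs

### B.1 Blind features: Theorem 3.2

For part 1, take $j=1$. Write $X=(X^1,Z)$, $x=(s,z)$ and $d=p-1$. Let $f_X$ and $f_Z$ be the densities of $X$ and $Z$.

**Step 1: a uniform response.** Let $T(z,\cdot)$ be the quantile function of $y$ given $Z=z$. Draw $Z$, then an independent uniform $U$, and then $X^1$ from its conditional law given $Z$ and $y=T(Z,U)$. Then $(X,T(Z,U))\sim P$, and $(X,U)$ has a Lebesgue density $g$.

Under any law, $X^1\perp\!\!\!\perp U\mid Z$ implies $X^1\perp\!\!\!\perp T(Z,U)\mid Z$. We may therefore treat $U$ as the response. By construction and by blindness, for almost every $(z,u)$,

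$$\int g(s,z,u)\,ds=f_Z(z),\qquad\int s\,g(s,z,u)\,ds=\nu_1(z)f_Z(z).\tag{2}$$

Fix $\epsilon>0$. Cut $(0,1)$ into $M$ equal bins indexed by $m\in\mathbb Z_M$, and let $g_m(s,z)$ be the average of $g$ over bin $m$. Choose $M$ so that the resulting step function in $u$ is within $\epsilon$ of $g$ in $L^1$. Each $g_m$ satisfies (2), and $f_X=M^{-1}\sum_mg_m$.

**Step 2: freezing the densities on grids.** For $\eta>0$, write uniquely

$$z=2M\eta\,b+\eta\,i+r,\qquad b\in\mathbb Z^d,\quad i\in\{0,\dots,2M-1\}^d,\quad r\in[0,\eta)^d.$$

The index $b$ identifies a *cube*. The *grid* of $z$ is the finite set obtained by varying $i$ alone. Let $\underline g_m(s,z)$ be the minimum of $g_m(s,\cdot)$ over that grid. Then

$$0\le g_m-\underline g_m\le\sum_{t\in\{-2M,\dots,2M\}^d}\bigl|g_m(s,z+\eta t)-g_m(s,z)\bigr|.$$

By continuity of translations, this tends to zero in $L^1((1+|s|)\,ds\,dz)$ as $\eta\to0$. Pass to a sequence of $\eta$ along which it tends to zero in $L^1((1+|s|)\,ds)$ for almost every $z$.

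We now restore equal moments. Let $c(z)$ be the mean of the normalized $\underline g_0(\cdot,z)$, and put $a_m^\pm=\int(s-c)_\pm\,\underline g_m\,ds$. On $\{\pm(s-c)>0\}$, multiply $\underline g_m$ by $\min(a_m^+,a_m^-)/a_m^\pm$. All $M$ functions now have mean $c$. Scale them down so that each has the smallest of their masses, and call the results $h_m$. If a required quantity is undefined at $z$, set every $h_m(\cdot,z)$ to zero.

These functions have three properties:

- $0\le h_m\le g_m$;
- $h_m(s,\cdot)$ is constant on each grid;
- $\int h_m\,ds$ and $\int s\,h_m\,ds$ do not depend on $m$.

For almost every $z$ with $f_Z(z)>0$, we have $c\to\nu_1(z)$. By (2), $a_m^+$ and $a_m^-$ have the same limit, which is positive because $g_m(\cdot,z)\,ds$ has no atoms. All masses tend to $f_Z(z)$, so all the multipliers tend to one. Dominated convergence gives $\|g_m-h_m\|_1\to0$.

**Step 3: the null laws.** Let $(\xi_b)_{b\in\mathbb Z^d}$ be independent and uniform on $\mathbb Z_M$. With $\bar h=M^{-1}\sum_mh_m$, define

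$$\chi(z)=\xi_b+\sum_{l=1}^d\min(i_l,\,2M-1-i_l)\pmod M,\qquad q_\xi=f_X+h_{\chi(z)}-\bar h.$$

Then $0\le q_\xi\le(M+1)f_X$, which justifies the integrations below.

The perturbation $h_\chi-\bar h$ has zero integral and zero first moment in $s$, by the third property. Now vary one index $i_l$ and keep everything else fixed. The functions $h_m$ stay constant. The checksum $\chi$ takes each value exactly twice, at two positions whose sum is $2M-1$. So the perturbation has zero sum and zero first moment over these $2M$ points. Integrating over $r_l$ and summing over $b_l$ gives the same conclusion in the variable $z_l$.

Thus $q_\xi$ is a density with exactly the leave-one-out marginals and conditional expectations of $f_X$. Let $Q_\xi$ draw $X$ from $q_\xi$ and then $U$ uniformly from bin $\chi(Z)$. This is a null law, so $\mathbb E_{Q_\xi^n}\phi\le\alpha$.

**Step 4: averaging.** For $u$ in bin $m$, the mixture $\bar Q=\mathbb E_\xi Q_\xi$ has density $f_X+h_m-\bar h$. Hence $\limsup\|\bar Q-g\|_1\le\epsilon$.

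On each cube, $Q_\xi$ depends only on that cube's $\xi_b$. So $\mathbb E_\xi Q_\xi^n$ and $\bar Q^n$ coincide on the event that $Z_1,\dots,Z_n$ lie in distinct cubes. It follows that

$$\mathbb E_{P^n}\phi\le\alpha+\binom n2\sup_{\text{cubes }C}P(Z\in C)+n\|\bar Q-g\|_1.$$

The supremum tends to zero because $Z$ has a density. Let $\eta\to0$ and then $\epsilon\to0$.

For part 2, suppose $|X^j|\le B$. Let $w=\operatorname{sign}(\rho_j-\nu_j)$, computed under $P$, and set

$$V=\sum_{i=1}^n\bigl(X_i^j-\nu_j(X_i^{-j})\bigr)\,w(X_i^{-j},y_i).$$

Under every null in Definition 3.1, the summands are centered and bounded by $2B$. By Chebyshev's inequality, rejecting when $V\ge2B\sqrt{n/\alpha}$ is mean-valid. Under $P$, we have $V/n\to\mathbb E|\rho_j-\nu_j|>0$. ∎

### B.2 Generic dimension: Theorem 4.2

For $k=2$, the conditional means give the ratio of the probabilities of any two adjacent points, so they determine $P_X$. The case $k=3$, $p\ge3$ is proved in Section B.3. We treat the remaining cases here.

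Let $\mathcal L_p$ be the set of lines, so that $|\mathcal L_p|=pk^{p-1}$. Let $U_\ell$ be the two-dimensional space of functions supported on $\ell$ and affine along it. The orthogonal complement of $U_{\mathcal L_p}$ is $\mathcal K$, so $r(\mathcal L_p)=k^p-(k-2)^p$.

Equation (1) says that $Q$ is orthogonal to $U_\ell\cap P_X^\perp$. By Theorem A.1, it suffices to prove that

$$\min\sum_i\bigl(r(S_i)-1\bigr)=\min\bigl\{|\mathcal L_p|,\ r(\mathcal L_p)-1\bigr\}.\tag{3}$$

The partition into singletons and the one-part partition attain these two values.

**Step 1: a slicing inequality.** Put $\theta=1-2/k$ and

$$\gamma_p=\frac{r(\mathcal L_p)}{|\mathcal L_p|}=\frac2p\sum_{t=0}^{p-1}\theta^t,\qquad\sigma_p(S)=r(S)-\gamma_p|S|.$$

Then $\gamma_p$ decreases in $p$, and $p\gamma_p=2+\theta(p-1)\gamma_{p-1}$.

Fix $S$ and a direction $l$. Let $S^l$ be the lines of $S$ in direction $l$, and let $S_{l,a}$ be those contained in the slice $\{x^l=a\}$. Order the ranks $r(S_{l,a})$ as $r_1\le\dots\le r_k$.

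An element of $U_{S^l}$ that vanishes on two slices is zero. So $U_{S^l}$ and any $k-2$ of the spaces $U_{S_{l,a}}$ are in direct sum, and $r(S)\ge2|S^l|+r_3+\dots+r_k$. Sum this over $l$ and use $\sum_{l,a}|S_{l,a}|=(p-1)|S|$. We obtain

$$p\,\sigma_p(S)\ge\sum_{l=1}^pc_l,\qquad c_l=\Delta_l+\theta\sum_a\sigma_{p-1}(S_{l,a}),\tag{4}$$

where $\Delta_l=\frac2k\sum_ar_a-r_1-r_2\ge0$. Since $\sigma_1=0$, induction gives $\sigma_p\ge0$.

If $\gamma_p>1$, every nonempty $S$ has $r(S)>|S|$, and hence $r(S)-1\ge|S|$. This proves (3) in that case, which includes $k=3$, $p=2$. It remains to treat $k\ge4$ with $\gamma_p\le1$.

**Step 2: closed sets.** Call $S$ *closed* if $U_\ell\cap U_S=\{0\}$ for every $\ell\notin S$. For $p\ge2$, let $m_p$ be the minimum of $\sigma_p$ over closed sets other than $\emptyset$ and $\mathcal L_p$. Singletons are closed, so $m_p\le2$.

Take an optimal partition in (3) with as few parts as possible. If the spans of two parts met nontrivially, merging them would not increase the sum. Hence every part is closed. If $m_p\ge1$ and there are several parts, the sum is at least $\gamma_p|\mathcal L_p|=r(\mathcal L_p)$, which is not optimal. So it suffices to show that $m_p\ge1$ whenever $\gamma_p\le1$.

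**Step 3: a recursion for $m_p$.** For $k\ge4$, the bound $\sum_ar_a\ge r_1+(k-2)r_2+r_k$ gives

$$\Delta_l\ge\tfrac2k(r_k-r_1).\tag{5}$$

Let $S$ be closed, nonempty and different from $\mathcal L_p$.

For $p=2$, each slice has rank $0$ or $2$. If both ranks occur in some direction, (4) and (5) give $\sigma_2(S)\ge2/k$. Otherwise $S$ consists of all the lines in one direction, and $\sigma_2(S)=2$. Thus $m_2\ge2/k$.

For $p\ge3$, call a slice *empty*, *full* or *partial* according as $S$ contains none, all or only some of its lines. Each $S_{l,a}$ is closed in its slice. So a partial slice has rank between $2$ and $r(\mathcal L_{p-1})-2$, and it has $\sigma_{p-1}\ge m_{p-1}$.

At most one direction has its slices all empty or all full. Indeed, two directions of the same kind would force $S=\emptyset$ or $S=\mathcal L_p$. One of each kind would disagree about the lines in a third direction. Every other direction falls into one of three cases.

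- All slices are partial. Then $c_l\ge(k-2)m_{p-1}$.
- There is a partial slice and a slice of another type. Then (5) gives $c_l\ge4/k+\theta m_{p-1}$.
- Only empty and full slices occur, and both do. Then $c_l\ge\frac2k(4k-4)\ge6\ge4/k+\theta m_{p-1}$.

By (4),

$$m_p\ge\frac{p-1}{p}\min\Bigl\{\frac4k+\theta m_{p-1},\ (k-2)m_{p-1}\Bigr\}.\tag{6}$$

**Step 4: solving the recursion.** Let $k\ge5$. The increasing sequence $\tau_p=2-\gamma_p$ satisfies $\tau_2=2/k$ and $\tau_p=\frac{p-1}p(4/k+\theta\tau_{p-1})$. For $t\ge2/k$ we have $(k-2)t\ge4/k+\theta t$, because $(k-1)(k-2)\ge2k$. So (6) gives $m_p\ge2-\gamma_p$ by induction, and this is at least $1$ when $\gamma_p\le1$.

For $k=4$, the condition $\gamma_p\le1$ means $p\ge4$. Here $m_2\ge1/2$, and (6) gives $m_3\ge2/3$, then $m_4\ge1$, and then $m_p\ge1$ for all larger $p$. ∎

### B.3 Three levels and Markov chains: Theorems 4.2 and 4.3

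The case $k=2$ was settled above. Let $k=3$. The space $\mathcal K$ is spanned by a product function $K$ with no zero entry. Write $u=P_X/K$ and $v=Q/K$. On a line where $u$ is not constant, (1) says exactly that

$$v\text{ is an affine function of }u\text{ on that line.}\tag{7}$$

This condition does not involve the levels, so we rename them $1,2,3$.

The coefficients of (1) are polynomial in the entries of $P_X$, or in those of the matrices $A_l$. Suppose that one choice of these entries, possibly signed, gives a solution space of dimension at most two. Then some minor of order $3^p-2$ is a nonzero polynomial, and rigidity holds almost everywhere. Since $K$ is a product, $Ku$ has the form of a chain whenever $u$ does.

In both choices below, $u$ is injective on every line. Two values of $v$ on a line then determine the third. Hence $v$ is determined by its values on any box with two levels per coordinate.

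**Lemma B.1 (One modified corner).** Let $a,b:\{1,2,3\}\to(0,\infty)$ be injective. Let $u(s,t)$ be proportional to $a(s)b(t)$, except for an extra factor $5$ at one corner $(s_0,t_0)$. If $v$ satisfies (7) on all six lines, then off the corner $v(s,t)=G(a(s),b(t))$, where

$$G(a,b)=G_{00}+G_{10}a+G_{01}b+G_{11}ab\quad\text{and}\quad a(s_0)G_{10}=b(t_0)G_{01}.$$

*Proof.* Define $G$ by interpolation at the four points with $s\ne s_0$ and $t\ne t_0$. The four lines that avoid the corner extend the identity to all eight non-corner points. The two lines through the corner give

$$G(a(s_0),5b(t_0))=v(s_0,t_0)=G(5a(s_0),b(t_0)).$$

Expanding both sides gives the relation. ∎

**General laws, $p\ge3$.** With indices modulo $p$, take

$$u(x)=5^{\#\{l:\,(x^l,x^{l+1})=(1,2)\}}\prod_lx^l.$$

Let $F(x)=\sum_TF_T\prod_{l\in T}x^l$ be the multi-affine polynomial equal to $v$ on $\{2,3\}^p$.

Apply Lemma B.1 in the plane of coordinates $l,l+1$, with the other coordinates in $\{2,3\}$. Here the corner is $(1,2)$, $a(s)=s$, $b(2)=2$, $b(3)=3$ and $b(1)\in\{1,5\}$. So $G$ is the restriction of $F$, and $G_{10}=2G_{01}$. This holds for all choices of the other coordinates, and therefore

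$$F_{T\cup\{l\}}=2F_{T\cup\{l+1\}}\qquad\text{whenever }l,l+1\notin T.$$

Among nonempty proper subsets, choose $T$ maximizing $|F_T|$. There is an $l\notin T$ with $l+1\in T$. Replacing $l+1$ by $l$ doubles the coefficient, so the maximum is zero. Only $F_\emptyset$ and $F_{\{1,\dots,p\}}$ remain, and the solution space has dimension at most two. This completes Theorem 4.2.

**Chains with $k=3$, $p\ge5$.** Put $t_1=t_2=1$ and $t_l=2$ for $l\ge3$. Call edge $l$ *active* at $x$ if $x^l=x^{l+1}=t_l$, and call $x$ *free* if no edge is active. Take

$$u(x)=5^{\#\{\text{active edges}\}}\prod_lx^l.$$

Let $F$ be the multi-affine polynomial equal to $v$ on the box $\{2,3\}^3\times\{1,3\}^{p-3}$.

We claim that $v=F$ at every free point. Use induction on the number of coordinates outside the box. If some $l\ge4$ has $x^l=2$, choose that $l$. Otherwise $x^4\ne2$, and we choose $l\le3$ with $x^l=1$. In both cases the whole line through $x$ in direction $l$ is free. So $v$ is affine in $x^l$ on that line, and it equals $F$ at the other two points. This proves the claim.

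Now fix an edge $l$. Choose $x^i\ne t_i$ for $i<l$ and $x^i\ne t_{i-1}$ for $i>l+1$, so that no other edge can be active. Lemma B.1 gives $G_{10}=G_{01}$ for the restriction $G$ of $F$. Each fixed coordinate has two allowed values, so $F$ is symmetric in $x^l$ and $x^{l+1}$. Hence $F=\sum_mc_m\,\mathrm{Sym}_m$, where $\mathrm{Sym}_m$ is the elementary symmetric polynomial of degree $m$.

For $l\in\{2,4\}$ we have $t_{l-1}=t_l$. Repeat the last step, but with $x^{l-1}=t_l$. Then $a(t_l)=5t_l$, and the other values of $a$ and $b$ are unchanged. The four points with $x^l,x^{l+1}\ne t_l$ are free, so $G$ is again the restriction of $F$. The lemma gives $5G_{10}=G_{01}$, and symmetry forces $G_{10}=0$. In the remaining $p-3$ variables,

$$G_{10}=\sum_{m=0}^{p-3}(c_{m+1}+t_l\,c_{m+2})\,\mathrm{Sym}_m.$$

All these coefficients vanish, both for $t_2=1$ and for $t_4=2$. Thus $c_1=\dots=c_{p-1}=0$, and the solution space has dimension at most two.

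**Chains with $k\ge4$.** For a chain, $\nu_l$ depends only on $x^{l-1}$ and $x^{l+1}$. For $l<p$, let $\mathcal V_l$ be the space of functions of $(x^1,\dots,x^{l+1})$ that satisfy the constraints in directions $1,\dots,l$. Put $d_l=\dim\mathcal V_l$, so that $d_{-1}=1$ and $d_0=k$.

Multiplying by $x^{l+1}-\nu_{l+1}$ and summing over $x^{l+1}$ preserves the constraints in directions $1,\dots,l-1$. For $0\le l\le p-2$, this operation therefore maps $\mathcal V_l\otimes\mathbb R^k$ into $\mathcal V_{l-1}\otimes\mathbb R^k$, where the last factor records $x^{l+2}$. Its kernel is $\mathcal V_{l+1}$, so $d_{l+1}\ge k(d_l-d_{l-1})$. Since $k\ge4$,

$$d_{l+1}-2d_l\ge(k-2)(d_l-2d_{l-1}),\qquad\text{and hence}\qquad d_l-2d_{l-1}\ge(k-2)^{l+1}.$$

The constraint in direction $p$ similarly maps $\mathcal V_{p-1}$ into $\mathcal V_{p-2}$. So the solution space of (1) has dimension at least

$$d_{p-1}-d_{p-2}\ge(k-2)^p+d_{p-2}\ge(k-2)^p+4.$$

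The chain is therefore not rigid. ∎

### B.4 Testing with three levels: Theorem 4.4 and Proposition 4.5

Under a null law with $Q_X=Q_t$, the tested column has conditional mass function $L_t$ given the rest of the data. Thus $\mathbb E\,e_\nu\le\mathbb E[g/L_t]\le1$. Markov's inequality gives part 1.

For part 2 we use the bound of Cover and Ordentlich (1996), whose proof we include. By rigidity, all the $Q_t$ give $X^{-j}$ the same law, so $Q_t(x^j\mid x^{-j})$ is affine in $t$. Therefore $L_t$ is a nonnegative combination of the polynomials $\binom nmt^m(1-t)^{n-m}$. Each of these is at most $1$ and has integral $1/(n+1)$. Hence

$$\max_tL_t\le(n+1)\int_0^1L_t\,dt.$$

Since $\mathbb E_P[L_t/L_P]=1$, Markov's inequality gives part 2.

In part 3, $e_{\rm MX}=dP^n/d(P^0)^n$. So for every $c>0$,

$$P^n(e_{\rm MX}<c)\le\sqrt c\ \mathbb E_P\,e_{\rm MX}^{-1/2}=\sqrt c\,(1-H_j^2)^n.$$

Take $c=(n+1)/(\alpha\delta)$ and apply part 2.

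For Proposition 4.5, write $Z=X^{-j}$. Independently for each $z$, draw $\xi(z)$ from the law of $y$ given $Z=z$. Let $Q_\xi$ draw $Z$ as under $P$, set $y=\xi(Z)$, and draw $X^j$ from $P(\cdot\mid Z,y)$. This is a null law, and its conditional mean is $\rho_j(Z,\xi(Z))=\nu_j(Z)$. The measures $\mathbb E_\xi Q_\xi^n$ and $P^n$ coincide on the event that the $Z_i$ are distinct. A union bound on its complement finishes the proof. ∎

### B.5 Four levels: Theorem 4.6

Write $x=(s,z)$, $d=p-1$ and $\epsilon=(7/8)^{d/2}\le1/2$. Recode the response as $y=-1$ if $s=1$ and $y=1$ otherwise. Take the vectors

$$\kappa_0=\tfrac14(1,-2,1,0),\qquad\kappa_1=\tfrac14(0,1,-2,1),$$

padded with zeros if $k>4$. Both are orthogonal to affine functions, and $\pi_b=|\kappa_b|$ is a probability vector.

**Nearly disjoint components.** Let $M=\lceil1/\epsilon\rceil$. Draw $M$ independent uniform words $b^m\in\{0,1\}^d$, and put

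$$K_m=\bigotimes_l\kappa_{b^m_l},\qquad\Pi_m=|K_m|,\qquad\bar\Pi=\frac1M\sum_m\Pi_m.$$

Each of $\pi_0,\pi_1$ gives mass $3/4$ to the support of the other. So for $m\ne m'$, we have $\mathbb E\,\Pi_m(\operatorname{supp}\Pi_{m'})=(7/8)^d=\epsilon^2$.

Let $D_m$ be the set of points that lie in the support of $\Pi_m$ and of no other component. We can fix the words so that $\bar\Pi(\bigcup_mD_m)\ge1-(M-1)\epsilon^2\ge1-\epsilon$. Also, $\bar\Pi(D_m)\le1/M\le\epsilon$.

**The alternative and the nulls.** Let $P^*_X=\pi_0\otimes\bar\Pi$. With our response, the joint law is

$$P^*(s,z,y)=\tfrac12(\pi_0+y\kappa_0)(s)\,\bar\Pi(z).$$

The open set consists of the laws $P_X=(1-\epsilon)P_X^*+\epsilon R$, where $R$ is any positive law.

For independent fair signs $\xi_m$, put $K_\xi=M^{-1}\sum_m\xi_mK_m$. Since $|K_\xi|\le\bar\Pi$, the function $P_X^*+\kappa_0\otimes K_\xi$ is a law. Let $Q_\xi^*$ draw $X$ from it and set $y=\operatorname{sign}K_\xi(Z)$, with $\operatorname{sign}0=1$. Let $Q_\xi$ use the same response rule with the feature law $P_X+(1-\epsilon)\,\kappa_0\otimes K_\xi$.

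This feature law lies in $\mathcal F(P_X)$, because $\kappa_0\otimes K_\xi\in\mathcal K$. So $Q_\xi$ is one of the nulls in Definition 3.1. Moreover, $Q_\xi\ge(1-\epsilon)Q_\xi^*$.

**The power bound.** For $z\in D_m$,

$$Q_\xi^*(s,z,y)=(\pi_0+y\kappa_0)(s)\,\bar\Pi(z)\,\mathbf 1\{y=\xi_m\operatorname{sign}K_m(z)\}.$$

This depends only on $\xi_m$ and averages to $P^*(s,z,y)$. So $\mathbb E_\xi(Q_\xi^*)^n$ and $(P^*)^n$ coincide when the observations lie in distinct sets $D_m$. That event fails with probability at most $n\epsilon+\binom n2\epsilon$. Consequently,

$$\mathbb E_{P^n}\phi\le n\epsilon+(1-\epsilon)^n\,\mathbb E_{(P^*)^n}\phi\le\alpha+2n\epsilon+\binom n2\epsilon\le\alpha+2n^2\epsilon.$$

**The signal.** Let $w(z)=P(X^1=1\mid Z=z)$. Since $\pi_0(1)=1/2$, we have $\mathbb E|w-1/2|\le\epsilon/2$. Let $A$ be the event that $y$ equals its prescribed function of $X^1$. Then $P(A)=1$, while

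$$P^0(A)=\mathbb E\bigl[w^2+(1-w)^2\bigr]\le\tfrac12+\mathbb E\bigl|w-\tfrac12\bigr|\le\tfrac34.$$

The Cauchy–Schwarz inequality gives $H_1^2\ge1-\sqrt{3/4}>1/8$. ∎
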